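# h-Index Manipulation by Irreversible Splits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An author can raise her h-index by splitting merged articles in her profile before an evaluation and restoring them afterwards. Van Bevern et al. determined how hard it is to find the best split for one evaluation. We ask how much of this advantage survives over a career if splits cannot be taken back. We compare deterministic strategies that do not know future citations with the best temporary manipulation at each moment, and we call the optimal competitive ratio the *price of irreversibility*. Let $s\ge2$ bound the number of versions in a merged article. For extracting under unionCite, which models Google Scholar, the price is exactly $1+1/\sqrt2$. For arbitrary dividing, it is at most 3 under sumCite but $\Theta(s^{1/5})$ under unionCite. Under fusionCite, it is exactly $s$ for all three splitting operations, so no deterministic strategy has a better ratio than never splitting. On careers fixed in advance, randomization achieves a constant ratio in expectation in every variant. Even an author who knows her whole future cannot guarantee a ratio below $3/2$ at all times.

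*Keywords:* citation graph, article splitting, online algorithms, competitive analysis

## 1 Introduction

Consider an author whose profile contains a merged article consisting of a preprint and a journal version, cited by two disjoint sets of ten articles. While she aims at h-index 10, splitting this article gives her two articles that count. Years later, when she aims at h-index 20, neither version counts, although the merged article would. Whether a split helps thus depends on the date of the evaluation.

Our starting point is the work of van Bevern, Komusiewicz, Molter, Niedermeier, Sorge, and Walsh [4], who introduced manipulation by splitting. Their manipulator undoes merges temporarily, so each evaluation is a separate optimization problem. For the operation and the citation measure that model Google Scholar, they solve this problem in linear time. Computational hardness therefore offers no protection there.

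The example suggests another countermeasure. A platform could treat a split as a binding declaration that the separated articles are different, and refuse to merge them again. This leads to our question:

> *How much h-index does a manipulator lose if every split is permanent?*

Earlier work on profile manipulation treats a single citation graph. This holds for splitting [4], for merging [5, 8], and for other indices [10, 12]. We know of no previous bounds for our question, which we study by competitive analysis [11]. Nested solutions have been compared with separately optimal ones for other objectives, for instance in incremental maximization [3] and hierarchical clustering [1]. Konrad and Tonoyan [9] study an online partitioning problem in which merges are irreversible. Our dividing strategies use the standard technique of geometrically growing thresholds [6].

**A model for irreversible splitting.** Following [4], an instance consists of a citation graph $D=(V,A)$, the set $W\subseteq V$ of the author's articles, and a partition $\mathcal P$ of $W$ describing her correctly merged profile. We call the parts of $\mathcal P$ *works* and their elements *versions*. The *h-index* [7] of a partition of $W$ is the largest $h$ such that $h$ parts have at least $h$ citations each. Citations are counted by one of the measures sumCite, unionCite, and fusionCite (see Section 2). The author may use one of three operations from [4]:

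- **Atomizing** replaces a part by its singletons.
- **Extracting** separates one version from a part.
- **Dividing** replaces a part by any two nonempty sets that partition it.

A *career* is a finite sequence of steps, starting from the empty instance. Each step publishes new articles together with their outgoing citations, and no article cites itself. The author's new articles form new works, each with at most $s$ versions, which enter her displayed partition whole. After each step she may apply her operation any number of times. She can never merge.

Let $\mathcal R_t$ be the partition that she displays after step $t$, and let $h_t$ be its h-index. Let $\mathrm{opt}_t$ be the largest h-index obtainable at that time by applying the same type of operation to the correctly merged profile. This is the optimum studied in [4], and an author who may merge again can attain it at every step.

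A *strategy* chooses $\mathcal R_t$ deterministically from the first $t$ steps. It is *$\rho$-competitive* if there is a constant $c$, possibly depending on $s$, such that
$$h_t\ge \mathrm{opt}_t/\rho-c$$
in every step of every career. The *price of irreversibility*, or just *price*, is the infimum of all $\rho$ for which such a strategy exists.

**Our results.** Table 1 gives the price exactly for seven of the nine variants and up to a constant factor for the other two. The lower bounds need no complexity assumptions and use acyclic citation graphs.

*Table 1: The price of irreversibility for deterministic strategies when each work has at most $s\ge2$ versions.*

| | sumCite | unionCite | fusionCite |
|---|---|---|---|
| Atomizing | $1+1/\sqrt2$ (Thms. 1, 2) | $1+1/\sqrt2$ (Thms. 1, 2) | $s$ (Thm. 5) |
| Extracting | $1+1/\sqrt2$ (Thms. 1, 2) | $1+1/\sqrt2$ (Thms. 1, 2) | $s$ (Thm. 5) |
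| Dividing | in $[1+1/\sqrt2,\,3]$ (Thms. 2, 3) | $\Theta(s^{1/5})$ (Thm. 4) | $s$ (Thm. 5) |

In the Google Scholar model, a polynomial-time strategy thus retains a fraction $2-\sqrt2\approx0.586$ of the optimum, up to an additive 2, and no strategy guarantees a larger fraction. The measures sumCite and unionCite share all entries in the complexity classification of [4], but here dividing separates them by an unbounded factor. Under fusionCite, the optimal ratio is attained by an author who never splits.

Section 5 considers stronger manipulators. Knowing the whole career in advance still leaves a price of at least $3/2$, which is tight for $s=2$ under sumCite and unionCite (Theorem 6). The four entries that grow with $s$ become constants if the author may randomize and the career does not depend on her random choices (Theorem 7).

## 2 Preliminaries

We use the measures of [5, 8]. Let $N^{\rm in}(v)$ be the set of articles citing $v$. For a part $R$ of a partition $\mathcal R$ of $W$,
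$$\operatorname{sumCite}(R)=\sum_{v\in R}|N^{\rm in}(v)|,\qquad \operatorname{unionCite}(R)=\Bigl|\bigcup_{v\in R}N^{\rm in}(v)\Bigr|.$$
The measure $\operatorname{fusionCite}(R)$ counts the articles outside $W$ that cite a member of $R$, plus the parts $R'\ne R$ of $\mathcal R$ in which some member cites a member of $R$. We write $\mu$ for the measure in use.

The first two measures depend only on the set $R$, and they are monotone and subadditive. Under all three measures, publishing articles never lowers a citation count, so $\mathrm{opt}_t$ is nondecreasing in $t$. A *private citation* of a version comes from an article outside $W$ that cites nothing else.

Our lower bounds dispose of the additive constant as follows.

**Observation 1.** *If the price is less than $\rho$, then there are a strategy and a number $H^*$ such that, whenever $\mathrm{opt}_t\ge H\ge H^*$, the partition $\mathcal R_t$ has at least $H/\rho$ parts with at least $H/\rho$ citations each.*

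Indeed, some strategy is $\rho'$-competitive for a $\rho'<\rho$, and $H/\rho'-c\ge H/\rho$ for all large $H$.

## 3 sumCite and unionCite

We first determine the price for atomizing and extracting, where the two measures agree. We then show that they differ for dividing.

**Manipulation by atomizing and extracting.** Algorithm 1 aims at a fraction $\alpha$ of the current optimum $H$. It splits only when it falls behind, and only when the split produces two parts with the full $H$ citations. These parts remain useful until the optimum has grown by a factor $1/\alpha$. Call a set or a version *heavy* if it has at least $H$ citations. Call an operation *profitable* if at least two of the parts that it produces are heavy.

> **Algorithm 1: Irreversible Atomizing or Extracting** (run after each step)
>
> **Input:** The current instance, the displayed partition $\mathcal R$, and a number $\alpha$.
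>
> 1. $H\leftarrow\mathrm{opt}_t$ and $g\leftarrow\lfloor\alpha H\rfloor-1$.
> 2. **While** $\mathcal R$ has h-index less than $g$ and a profitable operation exists, apply one to $\mathcal R$.
> 3. **Return** $\mathcal R$.

The algorithm runs in polynomial time, since $\mathrm{opt}_t\ge h$ can be decided in linear time for these operations and measures [4, Theorems 1 and 2].

**Theorem 1.** *Consider atomizing or extracting under sumCite or unionCite. Let $0<\alpha\le2-\sqrt2$ and $\beta=\alpha/(2-2\alpha)$. In every step of every career, Algorithm 1 ensures that*

1. *$h_t\ge\lfloor\alpha\,\mathrm{opt}_t\rfloor-1$, and*
2. *the correctly merged profile has h-index at most $(1+\beta)h_t$.*

The second statement limits the risk of manipulating. With $\alpha=1/3$, for example, the author always keeps at least 80% of her honest h-index.

*Proof.* The *stamp* of a split work is the value of $H$ when it was first split. All operations are profitable and $H$ never decreases. Hence a work with stamp $x$ always has two parts with at least $x$ citations each.

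We first count stamps. Let $x>0$ be real, and suppose that $k\ge1$ works have stamps in $[\alpha x,x]$. Consider the moment just before the last of them is first split. At that moment $g\le\alpha x-1$, and fewer than $g$ parts have at least $g$ citations. The other $k-1$ works supply $2(k-1)$ such parts. Thus $2(k-1)\le g-1\le\alpha x-2$, that is, $k\le\alpha x/2$. Summing over $x,\alpha x,\alpha^2x,\dots$ shows that
$$\text{at most }\beta x\text{ works have a stamp of at most }x.\tag{1}$$

For the first statement, suppose that the loop ends with h-index less than $g$. Then no profitable operation exists. Fix an optimal partition $\mathcal O$, and consider a work $P$ with exactly $b$ heavy versions.

No part of $\mathcal R$ contains two heavy versions, since otherwise there would be a profitable operation. So $\mathcal R$ has $b$ parts in $P$ that contain a heavy version. The partition $\mathcal O$ has at most one non-singleton part in $P$, and hence at most $b+1$ heavy parts in $P$. Call $P$ *deficient* if $\mathcal O$ has $b+1$ heavy parts in $P$ while $\mathcal R$ has only $b$ parts in $P$ with at least $g$ citations.

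We claim that a deficient work $P$ has a stamp less than $g$. Note that every part of $\mathcal R$ in $P$ without a heavy version has fewer than $g$ citations. Moreover, some heavy part $L\subseteq P$ of $\mathcal O$ contains no heavy version, and so $|L|\ge2$.

- *Atomizing.* Here $L=P$ and $b=0$. Thus $P$ is heavy, but all its parts in $\mathcal R$ have fewer than $g$ citations. So $P$ has been split, and its stamp is less than $g$.
- *Extracting.* If $L$ were contained in one part of $\mathcal R$, this part would be heavy and would therefore contain a heavy version. Extracting that version would be profitable. So $L$ meets at least two parts, and one of them is a singleton $\{u\}$. Since $u$ is not heavy, it has fewer than $g$ citations. As $\{u\}$ was produced by a profitable extraction, the stamp of $P$ is less than $g$.

By (1), at most $\beta\alpha H$ works are deficient. Hence at least $H-\beta\alpha H$ parts of $\mathcal R$ have at least $g$ citations. The inequality $\alpha(1+\beta)\le1$ is equivalent to $\alpha^2-4\alpha+2\ge0$, which holds for $\alpha\le2-\sqrt2$. Therefore $H-\beta\alpha H\ge\alpha H>g$, a contradiction.

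For the second statement, consider a work with more than $h_t$ citations. It contains a part of $\mathcal R_t$ with more than $h_t$ citations, or it has a stamp of at most $h_t$. There are at most $h_t$ works of the first kind and, by (1), at most $\beta h_t$ of the second. ∎

The bound on $\alpha$ cannot be improved. The following career rewards splitting in each step and then makes the split works valuable only as a whole.

**Theorem 2.** *For every $s\ge2$, every operation, and every measure, the price is at least $1+1/\sqrt2$.*

*Proof.* We use only works with two versions and only private citations, so all operations and all measures coincide. Suppose that the price is less than $1+1/\sqrt2=1/(2-\sqrt2)$. Apply Observation 1 with $\rho=1/\alpha$ for a suitable $\alpha$ with $2-\sqrt2<\alpha<2/3$. Let $H_1\ge H^*$ be a positive even integer, and let $H_{i+1}$ be the least even integer greater than $H_i/\alpha$.

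Before step $i$, let there be $d_i$ split works and $u_i$ unsplit works. We maintain that $d_i+2u_i\le H_i$ and that each version has fewer than $\alpha H_i$ citations. Put $b_i=\lceil(H_i-d_i)/2\rceil\ge u_i$. Step $i$ does the following.

- It publishes $b_i-u_i$ works, so that $b_i$ works are unsplit.
- It raises each version of these $b_i$ works to $H_i$ citations.
- It raises each version of the $d_i$ split works to $H_i/2$ citations, unless it already has more.

Keeping the $d_i$ works whole and splitting the others gives $d_i+2b_i\ge H_i$ parts with at least $H_i$ citations. Thus $\mathrm{opt}_i\ge H_i$.

Since $\alpha>1/2$, the versions of the $d_i$ split works still have fewer than $\alpha H_i$ citations. If the strategy now splits $\ell_i\le b_i$ works, it must therefore have $b_i+\ell_i\ge\alpha H_i$. With $2b_i\le H_i-d_i+1$ and $d_{i+1}=d_i+\ell_i$, this gives
$$d_i\le(1-\alpha)H_i+1\qquad\text{and}\qquad d_{i+1}\ge\tfrac32d_i+\bigl(\alpha-\tfrac12\bigr)H_i-\tfrac12.\tag{2}$$
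The invariants persist, because $d_{i+1}+2u_{i+1}=d_i+2b_i-\ell_i\le H_i+1\le H_{i+1}$ and each version has at most $H_i<\alpha H_{i+1}$ citations.

So (2) holds for all $i$. Let $x=\liminf d_i/H_i$. Since $H_i/H_{i+1}\to\alpha$, we obtain $x\le1-\alpha$ and $x\ge\alpha(\frac32x+\alpha-\frac12)$. As $\alpha<2/3$, it follows that
$$\alpha\bigl(\alpha-\tfrac12\bigr)\le\bigl(1-\tfrac32\alpha\bigr)x\le\bigl(1-\tfrac32\alpha\bigr)(1-\alpha).$$
This says $\alpha^2-4\alpha+2\ge0$, contradicting the choice of $\alpha$. ∎

**Manipulation by dividing.** An optimal division may form many non-singleton parts within one work, so a past split might now cost more than one part. Under sumCite this does not happen. We show this using the next-fit rule for bin covering [2].

**Theorem 3.** *For dividing under sumCite, a polynomial-time strategy ensures $h_t\ge\mathrm{opt}_t/3$ in every step of every career.*

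*Proof.* The strategy serves the thresholds $g_0=1$ and $g_{i+1}=\lceil3g_i/2\rceil$ in order. Let $g$ be the first unserved threshold. Within each displayed part, form groups as follows. Each version with at least $g$ citations is a group by itself. The other versions are collected one by one, and a group is closed as soon as it has at least $g$ citations. The last collected versions may be left over.

If this yields at least $g$ groups in total, then split off $g$ of them, declare $g$ served, and repeat with the next threshold. Otherwise, wait for the next step.

We claim that the attempt succeeds if $\mathrm{opt}_t\ge2g$. Give a version weight $2g$ if it has at least $g$ citations, and otherwise let its weight be its number of citations. Consider a work with $j$ displayed parts, $q$ groups, and $m$ parts of an optimal partition that have at least $2g$ citations.

The work has weight at least $2gm$. Each group weighs at most $2g$, and each displayed part leaves over a weight of less than $g$. Thus $2gq+gj>2gm$, and integrality gives $q\ge m-(j-1)/2$. Summed over all works, $j-1$ is the number of past operations. This is at most the sum of the earlier thresholds, and hence at most $2g$. So there are at least $2g-g=g$ groups, as claimed.

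If $g_i$ is the last threshold served by the end of step $t$, then $h_t\ge g_i$ and $\mathrm{opt}_t\le2g_{i+1}-1\le3g_i$. If none has been served, then no version is cited and $\mathrm{opt}_t=0$. ∎

Under unionCite, one new article can cite all versions in a displayed part. It then counts once for that part, but once for each of many parts in a partition that cuts across the displayed one. This makes the price unbounded.

**Theorem 4.** *For dividing under unionCite, the price is at least $\lfloor(s/256)^{1/5}\rfloor$ and at most $8\lceil(s/2)^{1/5}\rceil$.*

*Proof.* *Lower bound.* Let $r=\lfloor(s/256)^{1/5}\rfloor$, where we may assume $r\ge1$. Suppose that the price is less than $r$, and apply Observation 1 with $\rho=r$. Fix a positive integer $w\ge H^*$ and put $g_i=2^{i-1}\cdot32r^2w$ for $i\ge1$.

Step 1 publishes $4rw$ works with $256r^5$ versions each and gives every version $w$ private citations. The author publishes nothing afterwards. We maintain two properties after step $i$:

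- (a) $\mathrm{opt}_i\ge rg_i$.
- (b) Each part of $\mathcal R_i$ is cited by at most $g_i/2$ articles published after step 1.

For $i=1$, divide each work into $8r^2$ parts of $32r^3$ versions. This gives $32r^3w=rg_1$ parts with $rg_1$ citations each, proving (a). Property (b) is trivial.

Assume that both properties hold after step $i$. By (a), we can choose $g_i$ parts of $\mathcal R_i$ with at least $g_i$ citations each. By (b), each has at least $g_i/(2w)\ge16r^2$ versions. For each chosen part, step $i+1$ publishes $g_i/2$ articles outside $W$ that cite exactly the versions of this part. Every part of $\mathcal R_{i+1}$ lies in one part of $\mathcal R_i$, so (b) now holds with the bound $g_i/2+g_i/2=g_{i+1}/2$.

For (a), group the chosen parts into as many disjoint bundles as possible, each consisting of $4r$ parts of the same work. Fewer than $4r\cdot4rw\le g_i/2$ parts remain, so there are at least $g_i/(8r)$ bundles. From each bundle, form $16r^2$ disjoint sets that contain one version from each of its parts. This yields at least $2rg_i$ disjoint sets. Each lies within a work and has at least $4r\cdot g_i/2=2rg_i$ citations. Thus $\mathrm{opt}_{i+1}\ge rg_{i+1}$.

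Hence (a) holds for all $i$. This is impossible, since the optimum cannot exceed the fixed number of versions.

*Upper bound.* Let $r=\lceil(s/2)^{1/5}\rceil$, so that $s\le2r^5$. The strategy serves the thresholds $g=1,2,4,\dots$ in order, each as soon as $\mathrm{opt}_t\ge4rg$. A *seed* is a subset of a displayed part that has at least $g$ citations. To serve $g$, the strategy splits off $g$ disjoint seeds. If this is always possible, then $h_t\ge\mathrm{opt}_t/(8r)-1/2$.

A seed is *small* if it has at most $r^2$ versions, and *large* otherwise. When a small seed is split off, its versions are permanently *marked*. The strategy obeys one rule: over the entire career, it splits off at most $r$ large seeds from each work. Consequently, the unmarked versions of a work always lie in at most $r+1$ displayed parts.

We show that $g$ can be served under this rule. Fewer than $g$ seeds have been split off before, so fewer than $r^2g$ versions are marked. Take $4rg$ parts of an optimal partition with at least $4rg$ citations each. At least $3rg$ of them contain at most $r-1$ marked versions. We claim that each such part $R$ contains a seed with at most $\lceil|R|/(2r)\rceil$ versions.

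If some version in $R$ has at least $g$ citations, then it is such a seed. Otherwise, sort the unmarked versions of $R$ into at most $r+1$ classes according to their displayed parts. The marked versions and the classes with fewer than $g$ citations together account for at most $(r-1)g+(r+1)g=2rg$ citations. By subadditivity, the citation counts of the other classes sum to at least $2rg$. So some class $X$ satisfies
$$\mu(X)\ge g\qquad\text{and}\qquad\mu(X)/|X|\ge2rg/|R|.$$
Assign each article citing $X$ to one version in $X$ that it cites. The $\lceil g|X|/\mu(X)\rceil$ versions with the most assigned articles have at least $g$ citations together. This proves the claim.

We thus have at least $3rg$ disjoint seeds. If $g$ of them are small, we split these off. Otherwise, at least $2rg$ are large. A large seed comes from a part with $|R|>2r^3$, so each work $P$ contains $n_P\le s/(2r^3)\le r^2$ of them. In particular, $\min\{n_P,r\}\ge n_P/r$. If $u_P$ large seeds were split off from $P$ earlier, then the number of large seeds that the rule still permits is
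$$\sum_P\min\{n_P,r-u_P\}\ \ge\ \sum_P\frac{n_P}{r}-\sum_Pu_P\ \ge\ 2g-g=g.$$
Hence $g$ can be served. ∎

This strategy uses optimal divisions, which are NP-hard to compute in general [4, Proposition 1]. We do not claim that it runs in polynomial time.

## 4 fusionCite

Under fusionCite, splitting a work raises the citation counts of the parts that it cites. A competitive strategy can therefore be forced to split quadratically many works in order to support linearly many others. The split works then become the ones that need support, and the process repeats with ever finer splits.

**Theorem 5.** *Under fusionCite, for every $s\ge2$ and each of the three operations, the price is exactly $s$. It is attained by the strategy that never splits.*

*Proof.* *Upper bound.* Let $H=\mathrm{opt}_t$, and take $H$ parts of an optimal partition with at least $H$ citations each. They lie in at least $H/s$ works. Each of these parts gets at most $s-1$ citations from its own work and at most $s$ from any other work. Hence its work has at least $(H-s+1)/s$ citations in the correctly merged profile. Never splitting thus gives $h_t\ge H/s-1$.

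*Lower bound.* Suppose that the price is less than $s$. Apply Observation 1 with $\rho=s/(1+\delta)$ for a suitable $\delta>0$. We prove the following statement by induction on $j=1,\dots,s+1$:

> For every positive integer $K$, there is a career at whose end at least $K(\mathrm{opt}+1)$ works are uncited and displayed in at least $j$ parts.

For $j=s+1$ this is the desired contradiction. For $j=1$, publish $K$ works and no citations.

Assume the statement for some $j\le s$, and let $K$ be given. Choose a multiple $K'$ of $js$ with
$$K'\ge\max\{H^*,\ s/\delta,\ 2Ks^3/\delta\}.$$
Take the career for $j$ and $K'$, let $H_0$ be its final optimum, and put $H=K'(H_0+1)$. Choose $H$ uncited works that are displayed in at least $j$ parts, and call them *targets*. In each target, choose $j$ versions from different displayed parts. Append one step that publishes, for each chosen version $v$, exactly $H/(js)$ works with $s$ versions each. All these versions cite $v$ and nothing else.

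We first check that the new optimum is $H$. Keeping the targets whole and splitting the new works into singletons gives $H$ parts with $H$ citations each. Conversely, consider any obtainable partition. Its parts inside targets have at most $H$ citations. Its other parts have received no new citations, so at most $H_0$ of them have more than $H_0$ citations. Its h-index is therefore at most $H$.

The strategy must now display at least $(1+\delta)H/s$ parts with at least $(1+\delta)H/s$ citations each. Since $H_0<H/K'\le\delta H/s$, at least $H/s$ of these parts lie inside targets.

Consider one of these parts. Because merging is impossible, it contains exactly one chosen version $v$. Its citation count is the total number of displayed parts of the $H/(js)$ works citing $v$. If $x$ of these works are displayed in more than $j$ parts, then
$$(1+\delta)\frac Hs\le j\cdot\frac H{js}+xs,$$
so $x\ge\delta H/s^2$.

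Different chosen versions are cited by different works. In total, at least $\delta H^2/s^3\ge2KH\ge K(H+1)$ new works are displayed in at least $j+1$ parts. They are all uncited, which completes the induction. ∎

## 5 Foresight and randomization

The careers constructed so far react to the author's decisions. We now consider careers that are fixed in advance.

**Manipulation with foresight.** The *price with foresight* is defined like the price, except that the strategy may read the entire career before its first decision. It measures the loss that is due to irreversibility alone. Observation 1 applies unchanged.

**Theorem 6.** *For every $s\ge2$, every operation, and every measure, the price with foresight is at least $3/2$. For $s=2$ under sumCite and unionCite, it is exactly $3/2$.*

*Proof.* *Lower bound.* Suppose otherwise, and apply Observation 1 with $\rho=1/\alpha$ for a suitable $\alpha\in(2/3,1)$. Choose an even $H_1\ge H^*$ with $(\alpha-\frac23)H_1\ge\frac53$, and let $H_{i+1}$ be the least even integer greater than $H_i/\alpha$. We again use works with two versions and private citations.

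Let $n_i$ works exist before step $i$. This step raises each of their versions to $H_i/2$ citations, unless it already has more. It also publishes $b_i=\lceil(H_i-n_i)/2\rceil$ works with $H_i$ citations per version. Inductively $n_i\le H_i$, the old versions have fewer than $\alpha H_i$ citations, and $\mathrm{opt}_i\ge H_i$. These steps do not depend on the author's decisions.

Let $d_i$ works be split before step $i$, and let $\ell_i$ more be split in step $i$. At most $n_i-d_i+b_i+\ell_i$ displayed parts then have at least $\alpha H_i$ citations. Hence
$$d_{i+1}=d_i+\ell_i\ge2d_i+\alpha H_i-n_i-b_i.$$
For $e_i=d_i-n_i/3$, using $n_i+2b_i\le H_i+1$, we obtain
$$e_{i+1}\ge2e_i+\alpha H_i-\tfrac23(n_i+2b_i)\ge2e_i+1.$$
Since $e_1=0$, it follows that $e_i\ge2^{i-1}-1$. But $e_i\le H_i=O(\alpha^{-i})$ and $1/\alpha<2$. A sufficiently long career gives a contradiction.

*Upper bound.* Split each work with two versions upon publication, independently with probability $1/3$, and never split anything later. For each value $H\ge1$ taken by the optimum, consider the first step with this value. Fix $H$ parts of an optimal partition with at least $H$ citations each.

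A work containing exactly one of these parts supplies a displayed part with at least $H$ citations if it is unsplit. A work containing two of them supplies one such part if it is unsplit, and two if it is split. The total $X\le H$ of these contributions has mean $2H/3$. It is a sum of at most $H$ independent variables, each ranging over an interval of length one. Hoeffding's inequality gives
$$\Pr\Bigl[X<\tfrac23H-\sqrt{H\ln(2H)}\Bigr]\le\frac1{4H^2}.$$
These probabilities sum to less than $1/2$. So, with probability more than $1/2$,
$$h_t\ge\tfrac23\mathrm{opt}_t-\sqrt{\mathrm{opt}_t\ln(2\,\mathrm{opt}_t)}$$
holds in all steps with $\mathrm{opt}_t\ge1$. A strategy with foresight can choose such an outcome, and is then $\rho$-competitive for every $\rho>3/2$. ∎

**Randomized manipulation.** Coin tosses remove the dependence on $s$ in Theorems 4 and 5, even without foresight. We build on the folklore fact that a random directed cut contains each arc with probability $1/4$.

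**Theorem 7.** *There are randomized strategies without foresight such that, for every $s$, every career fixed in advance, and every step $t$,*

1. *$\mathbb E[h_t]\ge\mathrm{opt}_t/8$ for atomizing or extracting under fusionCite, and*
2. *$\mathbb E[h_t]\ge\mathrm{opt}_t/224$ for dividing under unionCite or fusionCite, with no bound claimed on the running time.*

*Proof.* Given $1\le H\le\mathrm{opt}_t$, fix $H$ parts of an optimal partition with at least $H$ citations each. For each fixed part $R$, choose $H$ arcs $(u,v)$ with $v\in R$ and pairwise distinct $u$, and call them *witnesses*. Under fusionCite, choose them with $u\notin R$. These choices depend only on the career.

We will credit some witnesses to displayed parts, giving no part more credits than it has citations. Suppose that at most $N$ parts receive credits and that each receives at most $Y$. Since at most $h_t$ parts have more than $h_t$ citations,
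$$\text{the total number of credits is at most }(N+Y)\,h_t.\tag{3}$$

*Atomizing and extracting.* For atomizing, select each work upon publication with probability $1/2$, and regard its versions as selected. For extracting, select each version with probability $1/2$. All selections are independent, and selected versions are made singletons. Call an article *free* if it is selected or lies outside $W$.

Consider a witness $(u,v)$ of $R$ such that $u$ is free. If $R=\{v\}$ and $v$ is selected, or if $|R|\ge2$ and $v$ is not selected, then credit the witness to the displayed part containing $v$.

Each witness is credited with probability at least $1/4$. For atomizing with $|R|\ge2$, this uses that $R$ is a whole work and $u\notin R$. Each work contains at most one non-singleton fixed part, so different fixed parts credit different displayed parts. Thus (3) applies with $N=Y=H=\mathrm{opt}_t$ and gives $2H\,\mathbb E[h_t]\ge H^2/4$.

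*Dividing.* Select and split off versions as for extracting. In addition, give each version an independent string of random bits, drawn as needed. Each work $P$ has a power of two $k_P$, initially 1. Its unselected versions are displayed in $k_P$ possibly empty *cells*, according to their first $\log_2k_P$ bits. Raising $k_P$ only refines the partition.

The strategy handles $H=1,2,4,\dots$ in order, each as soon as the optimum is at least $H$. It fixes parts and witnesses as above. For each work $P$ containing $m_P\ge1$ fixed parts, it raises $k_P$, if necessary, to the least power of two that is at least $m_P$.

Consider the last value $H$ handled by step $t$, so that $\mathrm{opt}_t<2H$. The works that have ever contained a fixed part have at most $2(H+H/2+\cdots)\le4H$ cells in total.

Let $(u,v)$ be a witness of a fixed part $R\subseteq P$. With probability at least $1/4$, the article $u$ is free and $v$ is unselected. Condition on this event and on the cell $C$ of $v$. Each version in $P\setminus R$ then lies in $C$ with probability at most $1/(2k_P)\le1/(2m_P)$. The other fixed parts in $P$ have fewer than $m_P$ witnesses starting at $u$, and fewer than $m_PH$ witnesses altogether. Therefore:

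- with probability at most $1/2$, one of their witnesses starting at $u$ ends in $C$;
- with probability at most $1/4$, by Markov's inequality, more than $2H$ of their witnesses end in $C$.

If neither happens, credit $(u,v)$ to $C$. Each witness is thus credited with probability at least $1/16$. The witnesses credited to one cell start at distinct free articles, so they count as distinct citations under both measures. No cell receives more than $3H$ credits. Now (3) gives $7H\,\mathbb E[h_t]\ge H^2/16$, and hence $\mathbb E[h_t]\ge H/112\ge\mathrm{opt}_t/224$. ∎

## 6 Conclusion

In the Google Scholar model, making splits permanent costs a deterministic manipulator a factor of exactly $1+1/\sqrt2$ in the worst case. Under fusionCite, it leaves her no better ratio than honesty. This supports the recommendation of fusionCite in [4] for a reason that is independent of computational hardness.

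This support has limits. It concerns worst-case ratios, so a split may still pay off on a particular career. The careers in Theorem 5 are very large and consist of self-citations, and randomization defeats the lower bound when the career is fixed in advance. We have not evaluated the strategies on real citation histories.

We leave open the exact price of dividing under sumCite, the exact price with foresight for $s\ge3$, and the optimal constants in Theorem 7. It would also be interesting to let the versions of one work appear at different times, or to allow a bounded number of splits to be taken back in each step.
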